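# The Price of Hindsight: Minimax Regret of Logistic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of logistic regression under log loss is understood precisely at two extremes. When the dimension $d$ is very small compared with the horizon $n$, it is given by a Laplace expansion. When the weights are unconstrained, it essentially counts linearly separable labelings. We determine the regret between these extremes. For Gaussian features, adversarial labels and every bound on the weights, it equals a one-dimensional minimization involving the Moreau envelope of the logistic loss, up to an additive $O(\sqrt{\min\{n,d\}}\,\log(n+d))$. This gives the exact regret per round when $d$ is proportional to $n$, and the exact shape of the transition between the two extremes. We also show that no design with rows of comparable norm exceeds this formula by more than $O(d)$.

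## 1 Introduction

A forecaster assigns probabilities to $n$ binary labels, one at a time, and is compared with the best logistic model chosen in hindsight. When the features are known in advance, the smallest regret it can guarantee is the logarithm of the Shtarkov sum [1], which adds the maximized likelihoods of all $2^n$ labelings. The same quantity is the complexity term in minimum description length model selection [2].

Precise evaluations of this sum have relied on two mechanisms. For bounded weights the likelihood is locally Gaussian, which gives about $\frac12\log n$ per parameter. This expansion has been established for $d=o(n^{1/3})$ [3]. For very large weights the separable labelings take over, and the cost per parameter doubles [4, 6]. The passage between the two has been studied with the dimension held fixed [4, 5]. When the dimension is comparable to the horizon, neither mechanism describes a norm-bounded model. What is the regret there?

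We answer this question for Gaussian features. Write $R$ for the bound on the norm of the weights. Our contributions are as follows:

- We reduce the Shtarkov sum to a scalar minimization, with a non-asymptotic error bound that is uniform in $R$.
- We obtain the exact regret per round for every $R$ and every limiting ratio $d/n\to\delta\in(0,\infty)$.
- For $\log^2n\ll d\ll n$, we show that the transition between the two mechanisms occurs at $R\asymp n/d$, and we compute its profile up to $o(d)$.
- We prove a matching upper bound for arbitrary bounded features. This identifies the leading term of the worst-case fixed-design regret in growing dimension.

### 1.1 Related Work

**Precise Regret in Low Dimension.** Rissanen [2] gives the classical expansion for smooth parametric families. Jacquet, Shamir and Szpankowski [3] prove it for logistic regression with $d=o(n^{1/3})$. Drmota et al. [4] show that, in fixed dimension, the regret saturates near $d\log n$ for large weights. The recent paper [5] analyzes the Shtarkov sum averaged over the features. Treating $d$ as a constant, it obtains $\frac d2\log n+\frac{d-2}2\log R+O(\log\log n)$ for $R\le n/(\log n)^{4.5}$. We allow every $d$ and $R$, and our formula holds for the realized features as well as on average.

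**Bounds for Arbitrary Designs.** Kakade and Ng [7] bound the regret of Gaussian mixtures, and Shamir [8] gives upper and lower bounds in several regimes of dimension and norm. Bounds free of the weight norm appear in [9]; see also [10] for related likelihood-ratio bounds. At $R=\infty$ our formula follows from Cover's count [6] and a standard counting argument, and we claim no novelty for that case.

**Proportional Asymptotics.** Expected Moreau envelopes describe convex estimators trained on typical labels [11, 12]. The Shtarkov sum also weighs exponentially rare labelings, so an exponential moment of the envelope appears instead. Similar expressions arise as one-sided bounds in Stojnic's exponential form of Gordon's inequality [13].

**Techniques.** The Kac–Rice formula was applied to empirical risks in [14, 15]. Our Lemma 2 is a relative of the Gaussian kinematic and conic Steiner formulas [16, 17]. Our concentration argument adapts the one for VC entropy in [18], and combining it with a weak second moment bound follows Frieze [19]. We also use a truncation in the style of Feige [20] and Minty's parametrization of monotone sets [21].

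## 2 Problem Setup

Logarithms are natural and $G\sim\mathcal N(0,1)$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $N=n+d$ and $m=\min\{n,d\}$.

### 2.1 Data and Metrics

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. Put $\sigma(u)=1/(1+e^{-u})$ and $\ell=-\log\sigma$. For $y\in\{\pm1\}^n$ and $R\in(0,\infty]$, define
$$
P_\theta(y)=\prod_{i=1}^n\sigma(y_ix_i^\top\theta),\qquad S(X)=\sum_{y}\sup_{\|\theta\|\le R}P_\theta(y).
$$
A sequential forecaster that knows $X$ is the same as a distribution $Q$ on $\{\pm1\}^n$. By [1], the minimax regret is
$$
\min_Q\max_y\ \log\frac{\sup_{\|\theta\|\le R}P_\theta(y)}{Q(y)}=\log S(X).
$$
We call $X$ *Gaussian* if its entries are independent $\mathcal N(0,1)$. Its rows then have norm about $\sqrt d$. In the convention of unit-norm features, the weight bound is therefore $R\sqrt d$.

The Moreau envelope of a convex function $f$ is
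$$
\mathcal M_f(v;\lambda)=\min_u\Big\{f(u)+\frac{\|u-v\|^2}{2\lambda}\Big\},
$$
and the minimizer is denoted $\operatorname{prox}_f(v;\lambda)$.

## 3 Analysis of the Regret for Gaussian Features

### 3.1 The General Formula

For $R<\infty$, define
$$
\Phi(n,d,R)=\inf_{\lambda>0}\Big\{\frac d2\log\Big(1+\frac{R^2}\lambda\Big)+n\log\Big(2\,\mathbb E\,e^{-\mathcal M_\ell(RG;\lambda)}\Big)\Big\}.\tag{1}
$$
For $R=\infty$, put $\Phi(n,d,\infty)=\inf_{0<x<1}\{n\log(1+x)-d\log x\}$.

**Theorem 1 (Minimax Regret).** *Let $n,d\ge1$ and $R\in(0,\infty]$. Let $X$ be Gaussian and write $\Phi=\Phi(n,d,R)$. Then*
$$
\Phi-C\sqrt m\log N\le\mathbb E\log S(X)\le\log\mathbb E S(X)\le\Phi+C\log N.
$$
*Moreover, $|\log S(X)-\Phi|\le C\sqrt m\log N$ with probability at least $1-N^{-2}$.*

*Proof Sketch.* The Kac–Rice formula expresses the expected maximized likelihood through a Hessian determinant. The generating function of these determinants over the dimension contains the Jacobian of the proximal map. Changing variables by that map produces (1).

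To pass from $\log\mathbb ES$ to $\log S$, we condition on the maximizer for one labeling. This changes $X$ by a matrix of rank at most two, which acts on all other labelings as an offset of the logits. We show that offsets never increase our first moment bound. A truncated second moment argument and concentration then finish the proof. The full proof is in Appendices A.1–A.4. ∎

Dividing by $n$ and applying the Borel–Cantelli lemma gives the proportional limit.

**Corollary 1 (Proportional Dimension).** *If $d/n\to\delta\in(0,\infty)$ and $R<\infty$ is fixed, then almost surely*
$$
\frac{\log S(X)}n\to\inf_{\lambda>0}\Big\{\frac\delta2\log\Big(1+\frac{R^2}\lambda\Big)+\log\Big(2\,\mathbb E\,e^{-\mathcal M_\ell(RG;\lambda)}\Big)\Big\}.
$$
*For $R=\infty$, the limit is the binary entropy of $\min\{\delta,1/2\}$.*

The first term is the cost of locating the weights with a resolution of variance $\lambda$ on the logit scale. The second is the likelihood gained when each example may then move its own logit at a quadratic price.

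### 3.2 Sublinear Dimension

When $\log^2n\ll d\le n$, the error in Theorem 1 is $o(d)$. The theorem then identifies the constant in the regret per parameter. Let $\bar w=\mathbb E\sigma'(RG)$, which is of order $1/(1+R)$. The next two corollaries are proved in Appendix A.5.

**Corollary 2 (Laplace Regime).** *Suppose $d/\log^2n\to\infty$ and $(d/n)\max\{R,R^{-2}\}\to0$. Then, with probability tending to one,*
$$
\log S(X)=\frac d2\log\frac{e\,nR^2\bar w}{d}+o(d).
$$

This is the value predicted by the Laplace approximation. For fixed $R$, it remains correct to $o(d)$ all the way to $d=o(n)$. It ceases to hold when $R$ reaches the scale $n/d$.

**Corollary 3 (Transition Profile).** *Suppose $d/\log^2n\to\infty$, $d/n\to0$ and $Rd/n\to\rho\in(0,\infty)$. Then, with probability tending to one,*
$$
\log S(X)=d\log\frac nd+d\,\kappa(\rho)+o(d),\qquad
\kappa(\rho)=\min_{\lambda>0}\Big\{\log\frac\rho{\sqrt\lambda}+\frac{J(\lambda)}{\sqrt{2\pi}\,\rho}\Big\},
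$$
*where*
$$
J(\lambda)=\int_0^\lambda\!\!\int_0^1q\big(1+sq(1-q)\big)e^{-sq^2/2}\,dq\,ds.
$$

We have $J(\lambda)\sim\lambda/2$ at zero and $J(\lambda)\sim\sqrt{2\pi\lambda}$ at infinity. Hence $\kappa(\rho)=\frac12\log(e\rho/\sqrt{2\pi})+o(1)$ as $\rho\to0$, which matches Corollary 2. As $\rho\to\infty$ we get $\kappa(\rho)\to1$, which matches the logarithm $d\log(en/d)+o(d)$ of the number of separable labelings.

## 4 Application to Worst-Case and Streaming Features

We next remove the Gaussian assumption. Let $V(n,d,R)$ be the supremum of $\log S(X)$ over all $X$ with $\max_i\|x_i\|\le\sqrt d$.

**Theorem 2 (Worst-Case Design).** *Let $d\le n$ and*
$$
\Lambda=\frac d2\log\Big(1+\frac nd\min\Big\{R^2,\,R,\,\frac nd\Big\}\Big).
$$
*Then*
$$
\Lambda-C\big(d+\sqrt d\log N\big)\le V(n,d,R)\le\Lambda+2d\le\Phi(n,d,R)+Cd.
$$

The proof is in Appendix A.6. For an example, take $R=\sqrt{n/d}$ with $d\to\infty$ and $n/d\to\infty$. The mixture bound of [7] and the counting bound both give $(1+o(1))\,d\log(n/d)$. Theorem 2 shows that the true value is $(\frac34+o(1))\,d\log(n/d)$.

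The upper bound of Theorem 1 can also be achieved without seeing future features.

**Corollary 4 (Streaming Features).** *Suppose each $x_k\sim\mathcal N(0,I_d)$ is drawn independently of the past, and $y_k$ is then chosen arbitrarily. There is a forecaster that uses only the past and $x_k$, and whose regret is at most $\Phi+C\log N+\log(1/\varepsilon)$ with probability at least $1-\varepsilon$.*

*Proof.* Put $F_k=\mathbb E_{x_{k+1},\dots,x_n}\sum_{y_{k+1},\dots,y_n}\sup_{\|\theta\|\le R}P_\theta(y)$, and assign to $y_k$ the probability $F_k/\sum_{y_k}F_k$. The exponential of the regret is
$$
F_0\prod_{k=1}^n\frac{\sum_{y_k}F_k}{F_{k-1}}.
$$
Each factor has conditional mean one given the past, and $F_0=\mathbb ES(X)$. Apply Markov's inequality and Theorem 1. ∎

## 5 Limitations and Broader Impacts

**Limitations.** Our error term is designed for growing dimension. In their low-dimensional ranges, the expansions of [3, 5] are finer. The exact formula assumes isotropic Gaussian features, and for worst-case features we do not identify the term of order $d$. Corollary 4 is only an upper bound. We do not give efficient implementations of the forecasters.

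**Broader impacts.** The results are theoretical. Formula (1) requires one Gaussian integral and one scalar minimization, so it can serve as a description length penalty for logistic models that are too large for the classical expansion.

## 6 Conclusion

A single scalar minimization gives the minimax regret of logistic regression with Gaussian features for every weight bound and every ratio of dimension to horizon. The Laplace expansion and the count of separable labelings are two limits of this formula, and they meet at $R\asymp n/d$. No bounded design exceeds the formula by more than a constant per parameter.

## A Proofs

### A.1 Technical Tool: The Kac–Rice Formula

Let $L:\mathbb R^n\to\mathbb R$ be smooth and convex, with nowhere vanishing gradient. At a point $z$, write
$$
b=-\nabla L(z),\qquad H=\nabla^2L(z),\qquad\mu=\langle z,b\rangle,
$$
and let $\Pi$ be the orthogonal projection onto $b^\perp$. Define
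$$
D(\tau)=e^{\tau\mu}\det(I+\tau\Pi H\Pi)=\sum_{p\ge0}D_p\tau^p.
$$
All $D_p$ are positive when $\mu>0$. By Cramer's rule,
$$
D(\tau)=e^{\tau\mu}\det(I+\tau H)\,\beta_\tau,\qquad\beta_\tau=\frac{b^\top(I+\tau H)^{-1}b}{\|b\|^2}.\tag{2}
$$

Let $X\in\mathbb R^{n\times(p+1)}$ be Gaussian. Call a unit vector $\theta$ *active* if, at $z=X\theta$, we have $X^\top b=\mu\theta$ and $\mu>0$. An active vector minimizes the strongly convex function $L(X\,\cdot)+\frac\mu2\|\cdot\|^2$. It is therefore the unique minimizer of $L(X\,\cdot)$ on the unit ball, and at most one vector is active. Put $c_p=\int_0^\infty s^{p+1}e^{-s^2/2}ds$.

**Lemma 1.** *Let $f\ge0$ be measurable, with $f(XO^\top,O\theta)=f(X,\theta)$ for all orthogonal $O$. Let $z\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$ be independent and Gaussian. Then*
$$
\mathbb E\sum_{\theta\text{ active}}f(X,\theta)=2c_p\,\mathbb E_z\Big[1_{\mu>0}\,\|b\|^{-p}D_p\;\mathbb E_W\big[\omega\,f([z,\Pi W],e_1)\big]\Big],
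$$
*where $\omega=\det(\mu I_p+W^\top\Pi H\Pi W)/(p!\,D_p)$. When $\mu>0$, we have $\mathbb E_W\omega=1$ and $\mathbb E_W\omega^2\le(p+1)^2$.*

*Proof.* The case $p=0$ is immediate. For $p\ge1$, let $\Gamma(X,\theta)$ be the spherical gradient of $\theta\mapsto L(X\theta)$. We use the coarea formula in its double fibration form [22, Ch. 13]. On any open part of $\{\Gamma=0\}$ where $\partial_X\Gamma$ is onto and $\partial_\theta\Gamma$ is invertible, it states that for measurable $F\ge0$,
$$
\int\sum_{\theta:\,\Gamma=0}F\,dX=\int_{\mathbb S^p}\int F\,|\det\partial_\theta\Gamma|\;\delta_0(\Gamma)\,dX\,d\theta.
$$
Here $\delta_0(\Gamma)\,dX$ is surface measure on $\{X:\Gamma=0\}$ divided by the normal Jacobian of $\Gamma$ in $X$.

Take $F$ to be $f$ times the Gaussian density, on the part where $\mu>0$. By rotation invariance we may set $\theta=e_1$ and $X=[z,W]$. Then $\Gamma=-W^\top b$, which is onto as a function of $W$. At a zero of $\Gamma$ we have $\partial_\theta\Gamma=\mu I+W^\top HW\succ0$. Given $z$, the density of $\Gamma$ at zero is $(2\pi\|b\|^2)^{-p/2}$, and conditioning on $\Gamma=0$ replaces $W$ by $\Pi W$. The duplication formula gives $|\mathbb S^p|\,p!\,(2\pi)^{-p/2}=2c_p$. This proves the identity.

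For the moments, rotate so that $\Pi H\Pi=\operatorname{diag}(\alpha)$. By the Cauchy–Binet formula, the determinant in $\omega$ equals
$$
\sum_{A\subseteq[n],\,B\subseteq[p],\,|A|=|B|}\mu^{p-|B|}\Big(\prod_{i\in A}\alpha_i\Big)\det(W_{A,B})^2.
$$
A squared $k\times k$ Gaussian determinant is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. Its mean is $k!$, and its $L^2$ norm is $k!\sqrt{(k+1)(k+2)/2}\le(k+1)\,k!$. Summing the means gives $p!\,D_p$. Minkowski's inequality gives the second moment bound. ∎

For measurable $\mathcal U\subseteq\mathbb R^n$, define
$$
K_p(\mathcal U)=\mathbb E\sum_{\theta\text{ active}}e^{-L(X\theta)}1\{X\theta\in\mathcal U\}.
$$

**Lemma 2.** *Let $t>0$ and $g\sim\mathcal N(0,I_n)$. Evaluate $\mu$, $\beta_t$ and $\pi_p:=t^pD_p/D(t)$ at $z=\operatorname{prox}_L(g;t)$. Then*
$$
2\,\mathbb E\big[e^{-\mathcal M_L(g;t)}1\{z\in\mathcal U,\ \mu>0\}\,\beta_t\pi_p\big]\le\frac{K_p(\mathcal U)}{(1+1/t)^{p/2}}\le4(p+2)\,\mathbb E\,e^{-\mathcal M_L(g;t)}.
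$$

*Proof.* Put $x=(1+1/t)^{-1/2}$. By Lemma 1, with $z$ standard Gaussian,
$$
K_p(\mathcal U)=2c_p\,\mathbb E_z\big[1\{z\in\mathcal U,\ \mu>0\}\,e^{-L(z)}\|b\|^{-p}D_p\big].\tag{3}
$$
For $\tau>0$, the map $z\mapsto g=z-\tau b$ is a diffeomorphism with Jacobian $\det(I+\tau H)$. Its inverse is $z_\tau=\operatorname{prox}_L(g;\tau)$. Since $\|g\|^2=\|z\|^2-2\tau\mu+\tau^2\|b\|^2$, every measurable $F\ge0$ satisfies
$$
\mathbb E_z\big[e^{\tau\mu-\tau^2\|b\|^2/2}\det(I+\tau H)F(z)\big]=\mathbb E_gF(z_\tau).\tag{4}
$$

*Lower bound.* For every $s>0$ we have $c_p\ge s^pe^{-s^2/2}$. Use $s=t\|b\|/x$ in (3), so that $s^2=t^2\|b\|^2+t\|b\|^2$. Write $t^pD_p=\pi_pD(t)$, and apply (2) and (4) with $\tau=t$. The bound follows because $L(z_t)+t\|b\|^2/2=\mathcal M_L(g;t)$.

*Upper bound.* The density $s^{p+1}e^{-s^2/2}/c_p$ has second moment $p+2$. So at least half of its mass lies in $\{s^2\le2(p+2)\}$. Substitute $s=\tau\|b\|/x$ and use $\tau^pD_p\le D(\tau)$. For $\mu>0$ this gives
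$$
x^pc_p\|b\|^{-p}D_p\le\frac2{x^2}\int_0^\infty D(\tau)\,e^{-\tau^2\|b\|^2/(2x^2)}\,\tau\|b\|^2\,1\Big\{\frac{\tau^2\|b\|^2}2\le x^2(p+2)\Big\}d\tau.
$$
For fixed $g$, let $\Delta(\tau)=\frac12\|z_\tau-g\|^2=\frac12\tau^2\|b\|^2$. Differentiating $z_\tau=g+\tau b$ gives $z_\tau'=(I+\tau H)^{-1}b$, and hence $\Delta'=\tau\|b\|^2\beta_\tau\ge0$. Combining (2)–(4) with $x^{-2}-1=1/t$, we obtain
$$
x^pK_p(\mathcal U)\le\frac4{x^2}\,\mathbb E_g\int_0^\infty e^{-L(z_\tau)-\Delta/t}\,1\{\Delta\le x^2(p+2)\}\,\Delta'\,d\tau.
$$
The exponential is at most $e^{-\mathcal M_L(g;t)}$, and the remaining factors integrate to at most $x^2(p+2)$. ∎

### A.2 Technical Tool: Concentration

**Lemma 3.** *(a) For every $X$ and $R$, we have $0\le\log S(X)\le\Phi(n,d,\infty)\le m\log(en/m)$.*

*(b) If the rows of $X$ are independent and $s\ge1$, then with probability at least $1-2e^{-s}$,*
$$
|\log S-\mathbb E\log S|\le C\big(\sqrt{sm\log N}+s\big).
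$$

*Proof.* (a) Clearly $S\ge1$. If $U$ has independent logistic entries, then $P_\theta(y)=\Pr(\operatorname{sign}(X\theta-U)=y)$. So $S$ is at most the expected number of cells in an arrangement of at most $n$ affine hyperplanes in $\mathbb R^d$. That number is at most $\sum_{k\le d}\binom nk\le x^{-d}(1+x)^n$ for $0<x<1$. Letting $x\to m/n$ gives the last inequality.

(b) We use the following theorem of [18]. Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$th variable. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$, then
$$
\Pr(|f-\mathbb Ef|\ge r)\le2\exp\Big(-\frac{r^2}{2\mathbb Ef+2r/3}\Big).
$$
Let $S_{-i}$ be the Shtarkov sum without row $i$. Summing over $y_i$ gives $S_{-i}\le S\le2S_{-i}$.

For $R<\infty$, let $\theta_y$ maximize $P_\theta(y)$ on the ball, and draw $Y$ with probabilities $P_{\theta_y}(y)/S$. Writing $\operatorname{Ent}$ for Shannon entropy, we have
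$$
\log S=\operatorname{Ent}(Y)-\sum_j\mathbb E\,\ell(Y_jx_j^\top\theta_Y),\qquad
\log S_{-i}\ge\operatorname{Ent}(Y_{-i})-\sum_{j\ne i}\mathbb E\,\ell(Y_jx_j^\top\theta_Y).
$$
The inequality is the Gibbs variational principle. Han's inequality, $\sum_i\operatorname{Ent}(Y_{-i})\ge(n-1)\operatorname{Ent}(Y)$, now gives $\sum_i(\log S-\log S_{-i})\le\log S$. The case $R=\infty$ follows by taking a limit. Apply the quoted theorem and part (a). ∎

### A.3 Properties of the Moreau Envelope

Put $\Psi_\lambda(v)=e^{-\mathcal M_\ell(v;\lambda)}$. The point $u=\operatorname{prox}_\ell(v;\lambda)$ solves $u=v+\lambda q$, where $q=\sigma(-u)$. We have
$$
\Psi_\lambda=\sigma(u)e^{-\lambda q^2/2},\qquad\partial_v\Psi_\lambda=q\Psi_\lambda,\qquad\partial_\lambda\Psi_\lambda=\tfrac12q^2\Psi_\lambda,\qquad\sigma(v)\le\Psi_\lambda(v)\le1.\tag{5}
$$
Let $Z_R(t)=\mathbb E\Psi_{R^2t}(RG)$, which lies in $[\frac12,1]$. In this notation,
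$$
e^{\Phi(n,d,R)}=\inf_{t>0}\,(1+1/t)^{d/2}\,(2Z_R(t))^n.\tag{6}
$$

**Lemma 4 (Offsets).** *For all $o\in\mathbb R$ and $r,\lambda>0$,*
$$
\mathbb E\big[\Psi_\lambda(o+rG)+\Psi_\lambda(-o-rG)\big]\le2\,\mathbb E\Psi_\lambda(rG).
$$

*Proof.* A centered interval loses Gaussian mass when it is shifted. It therefore suffices to show that $\Psi_\lambda(v)+\Psi_\lambda(-v)$ is nonincreasing for $v>0$.

Let $(u_1,q_1)$ and $(u_2,q_2)$ correspond to $-v$ and $v$. Then $u_2>u_1$ and $u_1+u_2=\lambda(q_1+q_2)>0$. By (5), $\partial_v\Psi_\lambda=\sigma'(u)e^{-\lambda q^2/2}$. So we need
$$
\log\frac{\sigma'(u_1)}{\sigma'(u_2)}\ge\frac\lambda2(q_1^2-q_2^2)=\frac12(u_1+u_2)(q_1-q_2).
$$
Put $a_1=-u_1/2$ and $a_2=u_2/2$, so that $a_2>|a_1|$. The required inequality becomes
$$
\int_{a_1}^{a_2}\tanh s\,ds\ge\tfrac14(a_2-a_1)(\tanh a_2+\tanh a_1).
$$
The right side is nonnegative, and the inequality holds even with $\frac12$ in place of $\frac14$. For $a_1\ge0$, this follows from concavity of $\tanh$. For $a_1<0$, the integral equals $\int_{|a_1|}^{a_2}\tanh s\,ds$. Apply the first case to this integral and use $a_2\tanh|a_1|\ge|a_1|\tanh a_2$. ∎

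Fix $R,t\in(0,\infty)$, and let $\phi$ be the standard normal density. Let $\nu$ be the law on $\mathbb R$ with density $\phi(g)\Psi_{R^2t}(Rg)/Z_R(t)$. Define $z,\eta,h$ as functions of $g$ by
$$
z=g+\eta,\qquad\eta=tR\,\sigma(-Rz),\qquad h=\frac{tR^2\sigma'(Rz)}{1+tR^2\sigma'(Rz)}.
$$
Then $Rz=\operatorname{prox}_\ell(Rg;R^2t)$, $\eta'=-h$, and $\frac d{dg}\log\Psi_{R^2t}(Rg)=\eta/t$. Put $\delta_t=(1+1/t)\,\mathbb E_\nu\eta^2$.

**Lemma 5 (The Tilted Law).**

*(a) $\mathbb E_\nu[z\eta]\ge0$, and independent copies satisfy $\Pr(\sum_{i=1}^nz_i\eta_i>0)\ge1/64$.*

*(b) $\mathbb E_\nu[h+z\eta]=\delta_t$ and $\operatorname{Var}_\nu(h+z\eta)\le30\,\delta_t$.*

*(c) As $t$ varies, $\delta_t$ takes every positive value.*

*Proof.* (a) The density of $z$ is proportional to
$$
\phi(z)\big(1+tR^2\sigma'(Rz)\big)\,\sigma(Rz)\,e^{z\eta-(1+1/t)\eta^2/2}.
$$
The first two factors are even, and the last is larger at $|z|$ than at $-|z|$. Given $|z|$, the probability that $z<0$ is therefore at most $q:=\sigma(-R|z|)\le\frac12$. Also $z\eta=tR|z|\,(q-1_{z<0})$. This proves the first claim.

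For the second claim, condition on all $|z_i|$ and couple the signs monotonically. It suffices to treat $\sum_ia_i(q_i-B_i)$, where $a_1\ge\dots\ge a_n>0$ and the $B_i\sim\operatorname{Bernoulli}(q_i)$ are independent. Let $k$ be the first index with $q_1+\dots+q_k\ge\frac12$, or $k=n$ if there is none. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, we have $B_1=\dots=B_k=0$ with probability at least $\frac14$. This settles the case $k=n$.

If $k<n$, the first $k$ terms contribute at least $a_k/2$ on that event. The remainder $T$ is independent of them and is a sum of independent centered terms bounded by $a_k$. Let $v$ be its variance.

- If $v\le a_k^2$, Cantelli's inequality gives $\Pr(T>-a_k/2)\ge\frac15$.
- If $v>a_k^2$, then $\mathbb ET^4\le3v^2+a_k^2v\le4v^2$. Hölder's inequality gives $\mathbb ET_+=\frac12\mathbb E|T|\ge\sqrt v/4$. By Cauchy–Schwarz, $\Pr(T>0)\ge\frac1{16}$.

(b) Gaussian integration by parts gives $\mathbb E_\nu[g\eta]=\mathbb E_\nu[\eta^2/t-h]$, which proves the formula for the mean. By (a), $\mathbb E_\nu h\le\delta_t$. Clearly also $\mathbb E_\nu\eta^2\le\delta_t$.

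We next bound $\mathbb E_\nu[h^2z^2]$. On $\{g\le0\}$ we have $h|z|\le\eta$. Indeed, if $z\ge0$ then $z\le\eta$, and if $z<0$ then $h|z|\le\eta\,R|z|\,\sigma(-R|z|)\le\eta$.

On $\{g>0\}$, the function $h$ is decreasing and $\frac12\le\Psi\le1$. Chebyshev's association inequality for the half-normal law then gives $\mathbb E_\nu[hg^2;g>0]\le2\,\mathbb E_\nu h$. Since $h^2z^2\le2hg^2+2\eta^2$, we conclude that $\mathbb E_\nu[h^2z^2]\le6\delta_t$.

The law $\nu$ is 1-strongly log-concave because Moreau envelopes are convex. Its Poincaré inequality gives
$$
\operatorname{Var}_\nu(z\eta)\le\mathbb E_\nu\big((1-h)\eta-hz\big)^2\le14\,\delta_t.
$$
Together with $\operatorname{Var}_\nu h\le\delta_t$, this proves (b).

(c) The function $\delta_t$ is continuous, and $\delta_t\le t(1+t)R^2\to0$ as $t\to0$. As $t\to\infty$, we have $\eta\to\infty$ for each $g$. The density of $\nu$ is at least $\sigma(Rg)\phi(g)$, so $\delta_t\to\infty$ by Fatou's lemma. ∎

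**Lemma 6 (Dependence on the Radius).** *$Z_R(t)$ is nondecreasing in $R$, and $\Phi(n,d,R)\le\Phi(n,d,\infty)$. If $R\ge N^2$, then $\Phi(n,d,R)\ge\Phi(n,d,\infty)-C$.*

*Proof.* We have $\Psi_{R^2t}(Rg)=\max_z\sigma(Rz)e^{-(z-g)^2/(2t)}$. The envelope theorem and Lemma 5(a) give $\partial_R\log Z_R(t)=\mathbb E_\nu[z\eta]/(tR)\ge0$.

As $R\to\infty$, the maximum tends to $e^{-\min\{g,0\}^2/(2t)}$. Its Gaussian mean is $Z_\infty=(1+x)/2$, where $x=(1+1/t)^{-1/2}$. With (6), this proves the second claim.

If $R\ge N^2$, then $\sigma(Rz)\ge\sigma(N)1\{z\ge1/N\}$. Shifting a standard Gaussian by $1/N$ moves it by at most $0.4/N$ in total variation. Hence $Z_R\ge\sigma(N)(1-0.8/N)Z_\infty$, which proves the last claim. ∎

### A.4 Proof of Theorem 1

Until Step 5, assume $R\le N^2$. Write $\Phi_k=\Phi(n,k,R)\ge0$. A Gaussian $n\times k$ matrix with $k\le d$ has operator norm at most $4\sqrt N$, except with probability at most $e^{-n}$. Shtarkov sums are at most $2^n$, so the exceptional event contributes at most $1$ to their expectations.

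**Step 1: an upper bound that allows offsets.** Let $1\le k\le d$, let $X\in\mathbb R^{n\times k}$ be Gaussian, and fix $o\in\mathbb R^n$. Let $S_o(X)$ be the Shtarkov sum with logits $o+X\theta$. We claim that
$$
\mathbb ES_o(X)\le N^Ce^{\Phi_k}.\tag{7}
$$
Suppose $\|X\|\le4\sqrt N$. Then the log likelihood is $4N$-Lipschitz in $\theta$. Put $M=\lceil4NR\rceil$ and $r_j=jR/M$.

Given $y$, let $\hat\theta$ be a maximizer of smallest norm in the ball of radius $R$. If $\|\hat\theta\|\le r_1$, its likelihood is at most $e$ times the likelihood of $\theta=0$. The latter sums to one over $y$.

Otherwise $r_j<\|\hat\theta\|\le r_{j+1}$ for some $j\ge1$. The maximum over the ball of radius $r_j$ is within a factor $e$ of the full maximum. A maximizer over this smaller ball is not stationary, since by concavity it would then be a global maximizer of smaller norm than $\hat\theta$. It therefore equals $r_j$ times an active vector for
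$$
L(z)=\sum_i\ell\big(y_i(o_i+r_jz_i)\big).
$$
Apply Lemma 2 with $p=k-1$ and sum over $y$. The envelope of $L$ separates over coordinates. Apart from the factor $e$, radius $r_j$ therefore contributes at most
$$
4(k+1)(1+1/t)^{k/2}\prod_{i=1}^n\mathbb E\big[\Psi_{r_j^2t}(o_i+r_jG)+\Psi_{r_j^2t}(-o_i-r_jG)\big].
$$
By Lemmas 4 and 6, the product is at most $(2Z_R(t))^n$. Summing over $j$ and minimizing over $t$ proves (7). Taking $o=0$ and $k=d$ gives the upper bound of the theorem. The middle inequality of the theorem is Jensen's.

**Step 2: a first moment lower bound in a nearby dimension.** We may assume that $d$ exceeds a large absolute constant. Otherwise $\Phi_d\le C\log N$ by Lemmas 3 and 6, and the lower bound is trivial.

Put $d_0=d-1-200\sqrt d$. By Lemma 5(c), choose $t$ with $n\delta_t=d_0$. Take $L(z)=\sum_i\ell(Rz_i)$ in Lemma 2. Tilting the Gaussian law by $e^{-\mathcal M_L(g;t)}/Z_R(t)^n$ makes the $g_i$ independent with law $\nu$. Moreover,
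$$
t\mu=\sum_iz_i\eta_i,\qquad\beta_t\ge\frac1{1+t\|H\|}\ge\frac1{1+R\|\eta\|}.
$$

Let $\alpha_j$ be the eigenvalues of $\Pi H\Pi$. On $\{\mu>0\}$, the sequence $(\pi_p)_{p\ge0}$ is the law of a $\operatorname{Poisson}(t\mu)$ variable plus independent $\operatorname{Bernoulli}(t\alpha_j/(1+t\alpha_j))$ variables. Its variance is at most its mean. By eigenvalue interlacing, the mean lies in $[\Xi-1,\Xi]$, where $\Xi=\sum_i(h_i+z_i\eta_i)$. Lemma 5(b) gives
$$
\mathbb E_\nu\Big[1_{\mu>0}\sum_p\pi_p(p-d_0)^2\Big]\le\mathbb E_\nu\big[2(\Xi-d_0)^2+2+|\Xi|\big]\le70\,d_0.
$$

Consider the measure $1_{\mu>0}\,\pi_p\,d\nu^{\otimes n}$ on pairs $(g,p)$. Its total mass is at least $1/64$ by Lemma 5(a). We also have $\mathbb E_\nu\|\eta\|^2\le d_0$ and $\mathbb E_\nu\|g\|^2\le2n$. By Markov's inequality, each of the sets
$$
\{|p-d_0|>200\sqrt d\},\qquad\{\|\eta\|^2>512\,d\},\qquad\{\|g\|^2>1024\,n\}
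$$
has mass at most $1/512$. Outside these sets, $\beta_t\ge N^{-C}$ and $z$ lies in $\mathcal U=\{\|z\|\le55\sqrt N\}$.

The remaining mass is at least $1/128$ and is spread over at most $400\sqrt d+1$ values of $p$. By Lemma 2 and (6), some $p$ with $d-1-400\sqrt d\le p\le d-1$ satisfies
$$
A:=2^nK_p(\mathcal U)\ge N^{-C}(1+1/t)^{p/2}(2Z_R(t))^n\ge N^{-C}e^{\Phi_p}.\tag{8}
$$

**Step 3: a truncated second moment.** Fix this $p$, and let $X\in\mathbb R^{n\times(p+1)}$ be Gaussian. Let $S'(X)\le S(X)$ be the part of the Shtarkov sum that comes from labelings whose maximizer is $R\theta$, with $\theta$ active and $X\theta\in\mathcal U$. Both $S$ and the law of $X$ are invariant under sign changes of the rows. Hence, for every measurable $F\ge0$,
$$
\mathbb E[S'F(S)]=2^n\,\mathbb E\sum_{\theta\text{ active}}e^{-L(X\theta)}1\{X\theta\in\mathcal U\}\,F(S(X)).\tag{9}
$$
In particular, $\mathbb ES'=A$. Since $S$ is also rotation invariant, Lemma 1 applies to (9).

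Fix $z\in\mathcal U$ with $\mu>0$, and put $\hat b=b/\|b\|$. For $\theta=(\theta_1,\theta')$ in the ball of radius $R$,
$$
[z,\Pi W]\,\theta=W\theta'+\big(\theta_1z-(\hat b^\top W\theta')\,\hat b\big).
$$
When $\|W\|\le4\sqrt N$, the term in parentheses lies in the ball of radius $59R\sqrt N$ in $\operatorname{span}(z,b)$. This ball has an $n^{-1/2}$-net $\mathcal O$ of size at most $N^C$, and the net does not depend on $W$.

The log likelihood is $\sqrt n$-Lipschitz in the logits. So on this event, $S([z,\Pi W])\le e\sum_{o\in\mathcal O}S_o(W)$. By (7), uniformly in $z$,
$$
\mathbb E_WS([z,\Pi W])\le B:=N^Ce^{\Phi_p}.
$$
Put $T=4(p+1)^2B$. The Cauchy–Schwarz and Markov inequalities give
$$
\mathbb E_W\big[\omega\,1\{S([z,\Pi W])>T\}\big]\le(p+1)\sqrt{B/T}=\tfrac12.
$$
By (9) and Lemma 1,
$$
\frac A2\le\mathbb E\big[S'1\{S\le T\}\big]\le\frac A4+T\Pr(S\ge A/4).
$$
Combining this with (8) yields
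$$
\Pr\big(\log S\ge\Phi_p-C\log N\big)\ge N^{-C}.\tag{10}
$$

**Step 4: concentration.** Apply Lemma 3(b) with $s$ a large multiple of $\log N$, so that its failure probability is smaller than the probability in (10). The two events then intersect. In dimension $p+1$ this gives
$$
\mathbb E\log S\ge\Phi_p-C\sqrt m\log N.
$$
Adding columns cannot decrease $S$, so the same bound holds in dimension $d$.

Both terms in (1) are nonnegative, so $\Phi_p\ge(p/d)\Phi_d$. Therefore
$$
\Phi_d-\Phi_p\le C\Phi_d/\sqrt d\le C\sqrt m\log N.
$$
This proves the lower bound for $R\le N^2$.

**Step 5: large radii.** Let $R>N^2$, possibly $R=\infty$. By Lemma 6, the values of $\Phi$ at the radii $N^2$, $R$ and $\infty$ differ by at most $C$. The upper bound follows from Lemma 3(a). The lower bound follows from the case $R=N^2$, because $S$ is nondecreasing in $R$.

For every $R$, the high-probability statement now follows from Lemma 3(b). ∎

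### A.5 Proofs of Corollaries 2 and 3

Put $\zeta(\lambda)=2\mathbb E\Psi_\lambda(RG)-1\in[0,1]$. By (5), $\zeta(0)=0$ and $\zeta'(\lambda)=\mathbb E[q^2\Psi_\lambda]$. We have $|u-v|\le\lambda$, and $\log\sigma$ is 1-Lipschitz. Also $\mathbb E[\sigma(-RG)^2\sigma(RG)]=\bar w/2$ by symmetry. Hence, uniformly in $R$,
$$
\zeta(\lambda)=\tfrac12\lambda\bar w\,e^{O(\lambda)}.\tag{11}
$$
For $\lambda\ge100$ and $v\in[-\sqrt\lambda/2,0]$, testing $u=2$ gives $\Psi_\lambda(v)-\sigma(v)\ge\sigma(2)e^{-0.245}-\frac12>0.18$. Since $\Psi_\lambda\ge\sigma$ everywhere, $\zeta(\lambda)\ge c\min\{1,\sqrt\lambda/R\}$ in this range. Using (11) for $\lambda\le100$, we get for all $\lambda>0$
$$
\log(1+\zeta(\lambda))\ge c\min\{1,\ \bar w\lambda,\ \bar w\sqrt\lambda\}.\tag{12}
$$

By Theorem 1, it suffices to evaluate $\Phi$ up to $o(d)$. Let $\lambda_0=d/(n\bar w)$. In both corollaries $\lambda_0$ is bounded and $\lambda_0/R^2\to0$. At $\lambda=s\lambda_0$, the objective in (1) equals $\frac d2\log(R^2/\lambda_0)+dF_n(s)$, where
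$$
F_n(s)=\frac12\log\Big(\frac1s+\frac{\lambda_0}{R^2}\Big)+\frac nd\log\big(1+\zeta(s\lambda_0)\big).
$$
If the minimum in (12) equals $1$, the objective is at least $cn$. Such $\lambda$ can be ignored, since $\Phi\le d\log(en/d)=o(n)$. Otherwise $F_n(s)\ge-\frac12\log s+c'\min\{s,\sqrt s\}$, with $c'>0$ independent of $n$. By (11), $F_n(1)$ is bounded. So the infimum may be restricted to a fixed compact range of $s$ in $(0,\infty)$.

In Corollary 2 we have $\lambda_0\to0$. By (11), $F_n(s)\to\frac12(s-\log s)$ locally uniformly. The minimum of this limit is $\frac12$, as required.

In Corollary 3 we have $R\to\infty$ and $\lambda_0\to\sqrt{2\pi}\,\rho$. Changing variables from $v$ to $q$ gives
$$
R\,\zeta'(\lambda)=\int_0^1q\big(1+\lambda q(1-q)\big)e^{-\lambda q^2/2}\;\phi\Big(\frac{\log\frac{1-q}q-\lambda q}R\Big)dq.
$$
By dominated convergence, $R\,\zeta(\lambda)\to J(\lambda)/\sqrt{2\pi}$ locally uniformly. Substituting into (1) proves the claim. ∎

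### A.6 Proof of Theorem 2

**Upper bound.** We prove one bound for each term of the minimum in $\Lambda$. For the term $n/d$, Lemma 3(a) gives $\log S\le d\log(en/d)$. The other two terms matter only when $R<\infty$.

For features of norm at most one, the Bayesian mixture with prior $\mathcal N(0,s^2I)$ has regret at most
$$
\frac{\|\theta\|^2}{2s^2}+\frac d2\log\Big(1+\frac{ns^2}{4d}\Big)
$$
against any $\theta$ [7]. Rescaling the features and taking $s=R$ gives $\log S\le\frac d2+\frac d2\log(1+\frac{nR^2}{4d})$.

It remains to treat the term $R$. Write $\log P_\theta(y)=\langle a_y,\theta\rangle-F(\theta)$, where $a_y=X^\top y/2$ and $F$ does not depend on $y$. Let $\theta_y$ be a maximizer on the ball. Put $\tau=2R/n$ and $\xi_y=\theta_y+\tau a_y$. Since $\theta_{y'}$ is optimal for $y'$,
$$
\log\frac{P_{\theta_y}(y)}{P_{\theta_{y'}}(y)}\le\log\frac{P_{\theta_y}(y)\,P_{\theta_{y'}}(y')}{P_{\theta_{y'}}(y)\,P_{\theta_y}(y')}=\langle a_y-a_{y'},\theta_y-\theta_{y'}\rangle\le\frac{\|\xi_y-\xi_{y'}\|^2}{4\tau}.
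$$
Let $\varepsilon^2=4\tau d$, and take a maximal $\varepsilon$-separated subset of $\{\xi_y\}$, of size $M$. For every $y$, one of the $M$ corresponding models attains the maximized likelihood up to a factor $e^d$. Hence $S\le e^dM$.

The $M$ disjoint balls of radius $\varepsilon/2$ lie in the convex body
$$
(R+\varepsilon/2)\,\mathbb B^d+\frac\tau2\sum_{i=1}^n[-x_i,x_i].
$$
Since $\|x_i\|\le\sqrt d$, the spherical average of its support function is at most $R+\varepsilon/2+\tau n/2=2R+\varepsilon/2$. By Urysohn's inequality, its volume is at most that of a ball with this radius. Thus $M\le(1+4R/\varepsilon)^d$, and
$$
\log S\le d+d\log\big(1+\sqrt{2Rn/d}\big)\le2d+\frac d2\log\Big(1+\frac{Rn}d\Big).
$$
The three bounds together give $V\le\Lambda+2d$.

**Comparison with $\Phi$.** Let $R<\infty$. We show that the objective in (1) is at least $\Lambda-Cd$ for every $\lambda$. There are three cases, according to the term that attains the minimum in (12).

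- If it is $1$, the objective is at least $cn\ge d\log(n/d)-Cd$.
- If it is $\bar w\lambda$, put $s=n\bar w\lambda/d$ and use $cs\ge\frac12\log(1+s)-C$. The objective is at least $\frac d2\log(1+nR^2\bar w/d)-Cd$.
- If it is $\bar w\sqrt\lambda$, put $s=n\bar w\sqrt\lambda/d$ and use $cs\ge\frac12\log(1+s^2)-C$. The objective is at least $\frac d2\log(1+n^2R^2\bar w^2/d^2)-Cd$.

Since $\bar w\ge c/(1+R)$ and $d\le n$, each of these expressions is at least $\Lambda-Cd$. Lemma 6 extends the conclusion $\Phi\ge\Lambda-Cd$ to $R=\infty$.

**Lower bound.** Put $\gamma=1+\sqrt{2\log(4n)/d}$. With probability at least $\frac34$, every row of a Gaussian $X$ has norm at most $\gamma\sqrt d$. With probability at least $\frac34$, the conclusion of Theorem 1 holds at radius $R/\gamma$. Choose an $X$ with both properties.

The design $X/\gamma$ is admissible, and its Shtarkov sum at radius $R$ equals that of $X$ at radius $R/\gamma$. Replacing $R$ by $R/\gamma$ lowers $\Lambda$ by at most $d\log\gamma\le\sqrt{2d\log(4n)}$. The comparison with $\Phi$ now gives $V\ge\Lambda-C(d+\sqrt d\log N)$. ∎
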